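# The Price of Eavesdropping in Quantized Low-rank Matrix Recovery with Compromised Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how accurately the data of honest sensors can be recovered when other sensors are controlled by an attacker who also eavesdrops. Each of m sensors holds one row of an m × n matrix with bounded entries and rank at most r, where m ≥ n. It sends W noisy, quantized copies of each entry through a fixed, strongly log-concave channel. Up to k sensors are compromised, and the attacker learns B bits about the honest transmissions. Without data losses, the minimax squared error on the honest rows, divided by mn, is proved to be of order**

$$\frac{rm+\min(B,\;n\sqrt{rk})}{Wmn}.$$

**The upper and lower bounds match up to constants, hold for every k ≤ m, and require no incoherence. Thus compromised sensors alone do not change the rate, each leaked bit has a fixed price, and the damage saturates at order √k. Every estimator with a rank-r output has worst-case expected error Ω(k/m) when 2r ≤ min(k, n). The estimator that attains the exact rate is not efficient. Against unlimited eavesdropping, a polynomial-time proximal algorithm attains the rate up to an additive term, which is negligible when k ≤ m/log²(em). The exact rate is also obtained for independent data losses and for an attacker who taps a fixed set of sensors.**

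***Index Terms*—low-rank matrix, quantization, cyber attack, eavesdropping, minimax rate.**

## I. Introduction

Gao, Wang, Wang and Chow [11] proposed a scheme for collecting synchrophasor data in which every sensor adds noise to its measurements and quantizes them. The operator removes the noise by exploiting the low rank of the data matrix, as in quantized matrix completion [2], [7]. Two threats are discussed separately in [11]. One is an eavesdropper who listens to a few sensors. The other is a cyber attack that corrupts entire rows. For the latter, Fig. 4(b) of [11] plots the error on the *uncorrupted* rows against the number k of corrupted rows.

The guarantee of [11] for this situation is a mean squared error of $O(r/n+k/m)$. The term k/m also appears for unquantized data in Refs. [1], [12], where it is shown to be minimax optimal. Their loss, however, includes the corrupted rows, which cannot be recovered. Refs. [5], [17] recover the uncorrupted part when the matrix is incoherent and the corrupted fraction is small. Ref. [16] tolerates a constant fraction under a resilience condition, which requires that no direction be carried by a few rows. The model of [11] imposes neither condition.

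This paper finds the best possible error on the uncorrupted rows. The answer depends on both threats. An attacker who knows the true data but not the added noise cannot change the rate r/n, however many sensors it controls. An attacker who overhears part of the noise can replay it from the compromised sensors, so that the noise looks like a low-rank signal. We construct such an attack and prove that no other attack is stronger by more than a constant factor.

For example, take m = n, constant rank, one copy per entry, and k = m/10. The bounds of [1], [11], [12] then do not tend to zero. The optimal error is of order 1/n without eavesdropping and of order u/n when u sensors are tapped, for $1\le u\le\sqrt n$. It stays at order $n^{-1/2}$ even if every sensor is tapped.

The proofs use several known ideas.

- We use the prediction rule for "specialists" of [10]. Ref. [6] applied specialists to prediction with dishonest users.
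- We localize this rule by recursive sample splitting, in the spirit of local metric entropy [13]. This removes all logarithmic factors.
- The union bound over leaked messages is the description-length argument of [9].
- Comparing candidate honest sets on their intersection is the idea behind resilience [16]. Here the intersections must be controlled at every scale.
- Overlapping, indistinguishable candidates were used for a planted clique lower bound in [15].
- Our algorithm uses the filtering principle of [8].

A separation between oblivious and adaptive contamination is known for mean testing [4]. To our knowledge, the rate proved here is new.

Section II formulates the problem. Section III gives the recovery guarantee, the matching lower bound, and the algorithm. Section IV treats tapped sensors, and Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation and Motivation

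Let $m\ge n\ge r\ge1$ and $[m]=\{1,\dots,m\}$. The actual data $L^*\in\mathbb R^{m\times n}$ satisfy $\operatorname{rank}(L^*)\le r$ and $\|L^*\|_\infty\le\alpha$. Row i belongs to sensor i. We write $X_T$ for the rows of X indexed by T. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$.

A sensor adds noise with distribution function Φ and applies a quantizer with boundaries $-\infty=\omega_0<\dots<\omega_K=\infty$. A value x therefore produces the label $l\in[K]$ with probability

$$f_l(x)=\Phi(\omega_l-x)-\Phi(\omega_{l-1}-x).$$

We assume throughout that each $f_l$ is positive and twice continuously differentiable on $[-\alpha,\alpha]$, with

$$0<\gamma\le-(\log f_l)''(x)\le\beta,\qquad |x|\le\alpha. \tag{1}$$

This is the curvature condition of [11]. It holds for logistic and Gaussian noise. All constants below depend only on α, Φ and the boundaries.

Each entry is sent W times with independent noise. Each copy arrives independently with probability $p\in(0,1]$ and is otherwise replaced by the symbol ⊥. We call a triple (i, j, w) a *slot*. The honest sensors form an unknown fixed set H with $|H|\ge m-k$, where $0\le k\le m$. Their symbols are independent, and

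$$Y_{ij}^w\sim P_{L^*_{ij}},\qquad P_x(l)=pf_l(x),\quad P_x(\perp)=1-p. \tag{2}$$

The attacker chooses all symbols, including ⊥, of the sensors outside H. It knows $L^*$, H and the estimator, but not the estimator's private random coins. In a **B-bit attack**, it first receives a message in $\{0,1\}^B$, computed from the honest symbols by a possibly randomized rule of its choice. It then chooses its symbols using this message and its own randomness.

The case B = 0 includes the additive errors of [11] when they are supported on k rows. Reading N honest symbols, even adaptively, is an attack with $B=\lceil N\log_2(K+1)\rceil$. We write B = ∞ when all honest symbols are visible.

The error of an estimate $\hat L$ is

$$\mathcal E(\hat L)=\frac{\|(\hat L-L^*)_H\|_F^2}{mn}. \tag{3}$$

The estimator knows the parameters of the model, including r, k and B. It is not required to identify H.

**(P1)** What is the smallest error (3) that can be guaranteed against all B-bit attacks?

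**(P2)** What is the smallest error when the attacker instead reads all symbols of at most u honest sensors?

## III. Recovery of the Honest Rows under Bounded Eavesdropping

Let $\nu=pW$ be the expected number of received copies per entry, and let $\bar\nu=\min(1,\nu)$. Define

$$B^*=n\sqrt{rk\bar\nu},\qquad U(B)=\min\Big(1,\ \frac{rm+\min(B,B^*)}{\nu mn}\Big). \tag{4}$$

### A. Recovery guarantee

**Theorem 1.** *Assume (1). For every k and B there is a randomized estimator such that, for every $L^*$, H and B-bit attack,*

$$\mathcal E(\hat L)\le C\,U(B)$$

*with probability at least $1-e^{-n}$.*

Two constructions are used, and both take exponential time. For $B\le B^*$, half of the slots provide a rough estimate. This estimate restricts the low-rank candidates on every possible honest set. The candidates are then combined to predict the other half of the slots.

For $B>B^*$, the estimator considers all explanations of the data that are consistent with their own honest sets. These explanations may have unrelated row spaces. We show that a single matrix is nevertheless close to each explanation on the rows that it declares honest.

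### B. Optimality of the guarantee

**Theorem 2.** *Assume (1). For every k, B and every possibly randomized estimator, there exist $L^*$, H and a B-bit attack such that*

$$\mathcal E(\hat L)\ge c\,U(B)$$

*with probability at least 1/5.*

For r = 1 and p = 1, the attack arranges $q^2$ sensors in a square. One horizontal line of the square is honest, and its q sensors share a signal. The attacker learns one bit per time instant about the noise of each of these sensors. It reproduces that bit along the corresponding vertical line. The resulting data are explained equally well by each of the 2q lines being honest. What is signal on a horizontal line is noise on a vertical line. This forces a total squared error of order qn/W, using qn leaked bits and fewer than $q^2$ compromised sensors.

When p = 1, Theorems 1 and 2 give the following rates.

| Eavesdropping | Order of the optimal error |
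|---|---|
| $B\le rm$ | $r/(nW)$ |
| $rm\le B\le n\sqrt{rk}$ | $B/(mnW)$ |
| $B\ge n\sqrt{rk}$ | $r/(nW)+\sqrt{rk}/(mW)$ |

These rates cannot in general be reached while keeping the rank constraint of [11].

**Proposition 1.** *Let $r\le d$ and $2d\le\min(k,n)$. For every estimator whose output has rank at most d, there exist $L^*$, H and a 0-bit attack such that*

$$\mathbb E\,\mathcal E(\hat L)\ge\frac{\alpha^2rk}{16\,dm}.$$

*The attack only adds fixed errors of magnitude at most α before the noise and quantization.*

With d = r, the estimate $\hat L$ of [11] has worst-case expected error Ω(k/m) on the honest rows, for every W.

### C. A proximal algorithm and its analysis

In this subsection p = 1 and k ≥ 1. Any symbol ⊥ must come from the attacker and is replaced by the label 1.

Let $\varphi_l=-\log f_l$ on $[-\alpha,\alpha]$. Extend it to ℝ by its second-order Taylor polynomials at ±α, so that $\gamma\le\varphi_l''\le\beta$ everywhere. Put

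$$F_{ij}(x)=\frac1W\sum_{w=1}^W\varphi_{Y^w_{ij}}(x),\qquad F_S(X)=\sum_{i\in S}\sum_{j=1}^nF_{ij}(X_{ij}).$$

Let $\mathcal H_\lambda$ set all singular values that are at most λ to zero. The routine Prox(S, λ) starts at X = 0 and iterates

$$X^+=\mathcal H_\lambda\Big(X-\frac1{2\beta}\nabla F_S(X)\Big). \tag{5}$$

It returns $X^+$ as soon as $\|X^+-X\|_F\le\lambda$.

Let $A_1=\max(50\beta^2,2)/\gamma^2$ and $\tau(t)=C_3(n+t\log(em/t))/W$, with $C_3$ from Lemma 6. Let J be the least positive integer with $2^J\ge\sqrt{k/r}$. Set $h_0=m$, set $h_\ell=k2^{-\ell}$ for ℓ ≥ 1, and define

$$d_\ell=2^{\ell+3}(A_1+1)r,\qquad\lambda_\ell^2=2^{\ell+4}A_1\tau(h_\ell). \tag{6}$$

**Algorithm 1** Recovery with increasing rank

1. Set $S_0=[m]$. Perform steps 2–5 for $\ell=0,\dots,J-1$.
2. Set $S=S_\ell$ and give each row in S the score 0.
3. Compute X = Prox(S, $\lambda_\ell$). If $\operatorname{rank}(X)\le d_\ell$, go to step 5.
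4. Let $X=Q\Sigma V^T$ be the compact singular value decomposition. Add $\eta\|Q_i\|^2$ to the score of each $i\in S$, where η is the least number that brings some score to 1. Delete the rows with score 1 from S, and return to step 3.
5. Set $\hat L_S=X$ and $S_{\ell+1}=S_\ell\setminus S$.
6. After the last level, set $\hat L_{ij}=\arg\min_xF_{ij}(x)$ for $i\in S_J$.

A deleted row may be honest, so it is passed to the next level, where twice the rank is allowed.

**Theorem 3.** *Assume (1), p = 1 and k ≥ 1. Algorithm 1 uses $O(m^2W\log(em))$ singular value decompositions and at most mn scalar convex minimizations. For every $L^*$, H and attack with B = ∞, with probability at least $1-e^{-n}$,*

$$\mathcal E(\hat L)\le\frac CW\Big(\frac rn+\frac{\sqrt{rk}}m+\frac{rk\log^2(em)}{mn}\Big). \tag{7}$$

The last term is dominated by the others if $k\le m/\log^2(em)$ or $rk\le n^2/\log^4(em)$. In either case, Theorem 2 shows that the algorithm is order-wise optimal for $B\ge B^*$. The guarantee applies to the computed output and does not require a global minimizer of a nonconvex problem.

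## IV. Extension to Tapped Sensors

In (P2), the attacker fixes a set of at most u honest sensors before the noise is drawn. It reads all their symbols and then chooses its own. The operator knows u but not the set. The tapped sensors remain honest and are counted in (3).

**Theorem 4.** *Assume (1). For (P2), some estimator satisfies $\mathcal E(\hat L)\le C\,U(un\bar\nu)$ with probability at least $1-2e^{-n}$ in every instance. Every estimator satisfies $\mathcal E(\hat L)\ge c\,U(un\bar\nu)$ with probability at least 1/5 in some instance.*

For p = 1, the optimal error is therefore of order

$$\frac1W\Big(\frac rn+\frac{\min(u,\sqrt{rk})}m\Big).$$

A tapped sensor is worth about n bits to the attacker, although it sends nW symbols. Tapping $\sqrt{rk}$ sensors is as harmful, up to a constant, as tapping all of them.

## V. Conclusion and Discussions

We determined, up to constants, the minimax error on the honest rows of a quantized low-rank matrix under a combined injection and eavesdropping attack. Without data losses, the term k/m in the earlier guarantee can be reduced to $\sqrt{rk}/(mW)$ against any eavesdropper, and no further. It can be removed when the added noise stays secret. Protecting the honest transmissions therefore improves accuracy as well as privacy.

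We do not know whether the rate for $B<B^*$ is attainable in polynomial time. The matrices in our attack have few nonzero rows, so incoherence assumptions may permit smaller errors. We have not tracked the dependence of the constants on the quantizer.

## Appendix

### A. Preliminary lemmas

Write $h^2(P,Q)=1-\sum\sqrt{PQ}$ and $\chi^2(P\|Q)=\sum P^2/Q-1$. The function h is a metric.

**Lemma 1.** *For $x,x'\in[-\alpha,\alpha]$,*

$$h^2(P_x,P_{x'})\ge c_1p(x-x')^2,\qquad\chi^2(P_x\|P_{x'})\le C_1p(x-x')^2.$$

*Proof:* Both quantities are proportional to p, so let p = 1. The functions $f_l$ are Lipschitz and bounded below by some $f_{\min}>0$. This gives the second inequality.

Since $\sum_lf_l'(x)=0$, condition (1) implies that the Kullback–Leibler divergence of $P_x$ from $P_{x'}$ is at least $\gamma(x-x')^2/2$. That divergence is at most $\chi^2$, and $\chi^2\le8h^2/f_{\min}$. ∎

Let $D(t)=\min(r,t)(t+n)$. A set is ε-*separated* if all its pairwise Frobenius distances exceed ε.

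**Lemma 2.** *Let κ ≥ 1. An ε-separated set of t × n matrices of rank at most r, with diameter at most κε, has at most $(36\kappa)^{4D(t)}$ elements.*

*Proof:* Lemma 3.1 of [3] states that the t × n matrices of rank at most s and Frobenius norm one have an η-net of size at most $(9/\eta)^{s(t+n+1)}$.

Subtract one element from the set and divide by κε. The resulting matrices lie in the unit ball and have rank at most $s=2\min(r,t)$. Approximate both their directions and their norms to accuracy $1/(4\kappa)$. This gives a $1/(2\kappa)$-cover of size at most

$$(4\kappa+1)(36\kappa)^{s(t+n+1)}\le(36\kappa)^{4D(t)}.$$

Each ball of the cover contains at most one element. ∎

### B. Recovery without eavesdropping

Let $\mathcal L(T)$ be the set of matrices with row set T, n columns, rank at most r, and entries in $[-\alpha,\alpha]$. For a slot σ = (i, j, w), write $X_\sigma=X_{ij}$. For a set Ω of slots, let $\Omega_H$ contain those with $i\in H$.

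**Lemma 3.** *Fix Ω, a finite collection $\mathcal X$ of pairs (T, X) with $X\in\mathcal L(T)$, and the symbols outside H. There is a procedure that uses only $\mathcal X$ and the symbols in Ω and returns values $\hat x_\sigma\in[-\alpha,\alpha]$ with the following property. If $(H,L^\circ)\in\mathcal X$ and y > 0, then with probability at least $1-2e^{-y}$,*

$$p\sum_{\sigma\in\Omega_H}(\hat x_\sigma-L^*_\sigma)^2\le C_2\big(\log|\mathcal X|+y+\nu\|L^\circ-L_H^*\|_F^2\big).$$

*Proof:* We use the update of [10]. Give each pair weight 1 and visit the slots in a fixed order. At a slot σ in row i, call (T, X) *active* if $i\in T$. Let $Q_\sigma$ be the weighted average of $P_{X_\sigma}$ over the active pairs, or $P_0$ if there are none. Let $\hat x_\sigma$ minimize $h(P_x,Q_\sigma)$ over $|x|\le\alpha$. Then multiply each active weight by $P_{X_\sigma}(Y_\sigma)/Q_\sigma(Y_\sigma)$. This ratio is taken to be 1 for $Y_\sigma=\perp$.

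The total weight never changes. The final weight of $(H,L^\circ)$ therefore satisfies

$$\prod_{\sigma\in\Omega_H}\frac{P_{L^\circ_\sigma}(Y_\sigma)}{Q_\sigma(Y_\sigma)}\le|\mathcal X|. \tag{8}$$

Write $P^*_\sigma=P_{L^*_\sigma}$ and $h_\sigma=h(P_\sigma^*,Q_\sigma)$. All sums and products below are over $\Omega_H$. Since $Q_\sigma$ depends only on earlier symbols, the product

$$\prod\frac{\sqrt{Q_\sigma(Y_\sigma)/P^*_\sigma(Y_\sigma)}}{1-h_\sigma^2}$$

has mean one. By Markov's inequality, except with probability $e^{-y}$,

$$\sum h_\sigma^2\le y+\frac12\sum\log\frac{P^*_\sigma(Y_\sigma)}{Q_\sigma(Y_\sigma)}. \tag{9}$$

By Lemma 1, the mean of $\prod P^*_\sigma(Y_\sigma)/P_{L^\circ_\sigma}(Y_\sigma)$ is at most $\exp(C_1\nu\|L^\circ-L^*_H\|_F^2)$. Markov's inequality and (8) show that, except with probability $e^{-y}$, the last sum in (9) is at most

$$\log|\mathcal X|+y+C_1\nu\|L^\circ-L^*_H\|_F^2.$$

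Finally, $h(P_{\hat x_\sigma},P^*_\sigma)\le2h_\sigma$, so $c_1p(\hat x_\sigma-L_\sigma^*)^2\le4h_\sigma^2$. ∎

**Lemma 4.** *There is a constant A with the following property. Consider the model with any number t ≥ 1 of rows, and let $y\ge D(t)$. Some randomized estimator with entries in $[-\alpha,\alpha]$ satisfies*

$$\mathbb P\big(\|(\hat L-L^*)_H\|_F^2>Ay/\nu\big)\le e^{-y}$$

*for every $L^*$ and every $H\subseteq[t]$, provided the symbols outside H are independent of those in H.*

*Proof:* Choose $A\ge\max(1,\alpha^2)$ so large that

$$2C_2\big(5+4\log(180\sqrt A)\big)\le A. \tag{10}$$

Fix t and W. We prove by induction on $N\ge0$ that the claim holds for all p with $\nu\le2^N/(tn)$ and all $y\ge D(t)$. For N = 0, the zero matrix has squared error at most $\alpha^2tn\le Ay/\nu$.

For the induction step, split the slots into $\Omega^1$ and $\Omega^2$ by independent fair coins. Replacing the symbols in $\Omega^2$ by ⊥ gives an instance with arrival probability p/2. Its symbols outside H are still independent of those in H. Apply the induction hypothesis with 3y in place of y, and put $\varepsilon^2=y/\nu$. The resulting estimate $X^1$ satisfies

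$$\|(X^1-L^*)_H\|_F^2\le6A\varepsilon^2 \tag{11}$$

except with probability $e^{-3y}$.

For each nonempty $T\subseteq[t]$, choose a maximal ε-separated subset of

$$\{X\in\mathcal L(T):\|X-X_T^1\|_F^2\le6A\varepsilon^2\}.$$

Let $\mathcal X$ contain all the resulting pairs (T, X). Lemma 2 with $\kappa=5\sqrt A$ and the inequality $t\le D(t)\le y$ give

$$\log|\mathcal X|\le y\big(1+4\log(180\sqrt A)\big).$$

We may assume that H is nonempty. Under (11), $\mathcal X$ contains a pair $(H,L^\circ)$ with $\|L^\circ-L_H^*\|_F\le\varepsilon$.

Condition on the split, the coins used for $X^1$, the symbols in $\Omega^1$, and all symbols outside H. The honest symbols in $\Omega^2$ still follow (2). Apply Lemma 3 to $\Omega^2$ with 3y in place of y. Under (11), it follows from (10) that

$$p\sum_{\sigma\in\Omega^2_H}(\hat x_\sigma-L^*_\sigma)^2\le Ay/2$$

except with probability $2e^{-3y}$.

Exchange the roles of $\Omega^1$ and $\Omega^2$ to obtain predictions for the remaining slots. Let $\hat L_{ij}$ be the average of the W predictions for entry (i, j). Convexity gives $\nu\|(\hat L-L^*)_H\|_F^2\le Ay$. The total failure probability is at most $6e^{-3y}\le e^{-y}$, since y ≥ 1. ∎

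### C. Combining overlapping explanations

**Lemma 5.** *Let ρ be concave and nondecreasing on [0, m], with ρ(0) = 0. Let $\mathcal F$ be a nonempty compact family of pairs (G, X), where $G\subseteq[m]$, $|G|\ge m-k$ and $X\in[-\alpha,\alpha]^{m\times n}$. Suppose any two members satisfy*

$$\|(X-X')_T\|_F^2\le4\rho(|T|)\quad\text{for all }T\subseteq G\cap G'. \tag{12}$$

*Then some $M\in[-\alpha,\alpha]^{m\times n}$ satisfies*

$$\max_{(G,X)\in\mathcal F}\|(M-X)_G\|_F^2\le4\rho(m)+4\sum_{\ell\ge1}2^\ell\rho(2k4^{-\ell}). \tag{13}$$

*Proof:* For a probability measure μ on $\mathcal F$, the quantity $\mathbb E_\mu\|(M-X)_G\|_F^2$ is continuous, convex in M, and linear in μ. Both variables range over compact convex sets. By the minimax theorem [14], the minimum over M and the maximum over μ can be exchanged. It thus suffices to find a suitable M for each μ.

Let $\pi_i=\mu(i\in G)$. Rows with $\pi_i=0$ contribute nothing. For the other rows, put

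$$M_i=\mathbb E[X_i\mid i\in G],\qquad v_i=\mathbb E\big[\|X_i-M_i\|^2\mid i\in G\big].$$

The expected loss is $\sum_i\pi_iv_i$. Draw (G, X) and (G′, X′) independently from μ. For any fixed set I of these rows, (12) and Jensen's inequality give

$$2\sum_{i\in I}\pi_i^2v_i=\mathbb E\|(X-X')_{I\cap G\cap G'}\|_F^2\le4\rho\Big(\sum_{i\in I}\pi_i^2\Big).$$

Apply this to $I_\ell=\{i:2^{-\ell-1}<\pi_i\le2^{-\ell}\}$ to obtain

$$\sum_{i\in I_\ell}\pi_iv_i\le2^{\ell+2}\rho(4^{-\ell}|I_\ell|).$$

We have $|I_0|\le m$. Since $\sum_i(1-\pi_i)\le k$, we also have $|I_\ell|\le2k$ for ℓ ≥ 1. Summing over ℓ proves (13). ∎

### D. Proof of Theorem 1

The zero matrix has $\mathcal E\le\alpha^2$. We give two further estimators, and the parameters determine which of the three to use.

*The bound $(rm+B)/\nu$.* Let B be finite. Use Lemma 4 with t = m and $y=2rm+B$. For each fixed message in $\{0,1\}^B$, the attacker's response to that message is independent of the honest symbols. If the estimator fails under the actual attack, it fails under one of these $2^B$ responses. Hence

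$$\mathbb P\big(mn\,\mathcal E(\hat L)>A(2rm+B)/\nu\big)\le2^Be^{-2rm-B}\le e^{-n}.$$

*The bound $(rm+B^*)/\nu$.* For $0\le t\le m$, define

$$y(t)=n\min(r,t)+rt+t\log(em/t),\qquad\rho(t)=\min\big(Ay(t)/\nu,\ 4\alpha^2nt\big),$$

with y(0) = 0. Both functions are concave and nondecreasing, and $y(t)\ge D(t)$.

For every nonempty $T\subseteq[m]$, apply Lemma 4 to the rows T alone, with $y=y(|T|)$. Call the result $\tilde L^T$. If $T\subseteq H$, this computation uses no compromised symbol. Therefore

$$\|\tilde L^T-L^*_T\|_F^2\le\rho(|T|)\quad\text{for all nonempty }T\subseteq H, \tag{14}$$

except with probability at most

$$\sum_{t=1}^m(em/t)^te^{-y(t)}\le\sum_{t\ge1}e^{-n-t}\le e^{-n}.$$

Let $\mathcal F$ contain all (G, X) with $|G|\ge m-k$, $\|X\|_\infty\le\alpha$, and $\|X_T-\tilde L^T\|_F^2\le\rho(|T|)$ for every nonempty $T\subseteq G$. This family is compact, and it satisfies (12) by the triangle inequality. Output the matrix from Lemma 5, or zero if $\mathcal F$ is empty. Under (14), $(H,L^*)\in\mathcal F$, whatever the attacker sends.

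It remains to bound the right-hand side of (13). We have $\rho(m)\le3Arm/\nu$, which settles the case k = 0. In general,

$$\rho(t)\le\frac C\nu\big(n\min(r,\bar\nu t)+rt+t\log(em/t)\big).$$

For k ≥ 1, the first term contributes at most

$$\frac{Cn}\nu\sum_{\ell\ge1}\min(r2^\ell,\ 2k\bar\nu2^{-\ell})\le\frac{C'n\sqrt{rk\bar\nu}}\nu.$$

The other two terms contribute at most

$$\frac C\nu\sum_{\ell\ge1}k2^{-\ell}\big(r+\log(em/k)+2\ell\big)\le\frac{C'rm}\nu.$$

This completes the proof. ∎

### E. Proof of Theorem 2

Let $c_0=\min(\alpha^2,(\log2)/(4C_1))$. For a positive integer g, put $\delta^2=c_0/\max(1,g\nu)$. Let $\Pi_+$ and $\Pi_-$ be the laws of gW independent symbols from $P_\delta$ and $P_{-\delta}$. Lemma 1 gives $\chi^2(\Pi_+\|\Pi_-)\le e^{4C_1g\nu\delta^2}-1\le1$. Their total variation distance thus satisfies

$$\mathrm{TV}(\Pi_+,\Pi_-)\le1/2. \tag{15}$$

We also use the following elementary fact for a random variable ξ:

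$$0\le\xi\le1,\quad\mathbb E\xi\ge1/4\quad\Longrightarrow\quad\mathbb P(\xi\ge1/16)\ge1/5. \tag{16}$$

Set sign(0) = +1. Estimating an entry ±δ with the wrong sign costs at least $\delta^2$.

*Step 1: no attack.* Take H = [m] and $g=\lfloor n/r\rfloor$. Choose r disjoint blocks of g columns. On each block, let each row of $L^*$ be constant and equal to δ times an independent uniform sign. Set the remaining columns to zero. The rank is at most r.

By (15), each nonzero entry receives the wrong sign with probability at least 1/4. For some fixed $L^*$, the expected fraction of wrong signs is therefore at least 1/4. By (16), with probability at least 1/5,

$$mn\,\mathcal E(\hat L)\ge\frac{\delta^2mrg}{16}\ge\frac{c_0}{32}\min(mn,\ rm/\nu). \tag{17}$$

*Step 2: a data distribution with many explanations.* Now take

$$g=\lceil1/\nu\rceil,\qquad q=\Big\lfloor\frac{\min(B,B^*)}{2rn}\Big\rfloor.$$

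If q = 0, then $\min(B,B^*)<2rm$, and (17) proves the theorem. Assume q ≥ 1. We have $\delta^2=c_0/(g\nu)$ and $g\le2/\bar\nu$, so

$$rq^2g\le k,\qquad rqn\le B. \tag{18}$$

Define

$$\Gamma_{+-}=\Gamma_{-+}=\frac{\min(\Pi_+,\Pi_-)}{1-\mathrm{TV}(\Pi_+,\Pi_-)},$$

$$\Gamma_{++}=2\Pi_+-\Gamma_{+-},\qquad\Gamma_{--}=2\Pi_--\Gamma_{+-}.$$

By (15), these are probability distributions. For all signs a and b,

$$\tfrac12(\Gamma_{a+}+\Gamma_{a-})=\Pi_a,\qquad\tfrac12(\Gamma_{+b}+\Gamma_{-b})=\Pi_b. \tag{19}$$

Divide $rq^2g$ sensors into cells of g sensors, indexed by $(z,s,t)\in[r]\times[q]\times[q]$. Draw independent uniform signs $a_{zsj}$ and $b_{ztj}$ for $j\in[n]$. Given the signs, draw the gW symbols of cell (z, s, t) at time j from $\Gamma_{a_{zsj}b_{ztj}}$, independently over cells and times. Sensors outside the cells are honest and have zero data.

*Step 3: each explanation is a valid attack.* Fix s. In the *horizontal explanation* s, the cells (z, s, t) are honest for all z and t, and the other cells are compromised. Put $L^*_{ij}=\delta a_{zsj}$ on these honest cells and zero elsewhere. Then $L^*$ has rank at most r.

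Condition on the signs $(a_{zsj})_{z,j}$ that define $L^*$. The signs $b_{ztj}$ are independent, so (19) shows that the honest symbols have exactly the law (2).

The leakage rule samples all $b_{ztj}$ from their conditional law given $L^*$ and the honest symbols. It sends these rqn bits. The attacker draws the remaining signs a and fills the compromised cells from the corresponding distributions Γ. This reproduces the joint law of Step 2. By (18), it is a B-bit attack with at most k compromised sensors.

Exchanging a and b gives q *vertical explanations* of the same data.

*Step 4: the error.* Run the estimator on the data of Step 2. Each explanation has rqgn honest entries inside the cells. Let ξ be the fraction of them that receive the wrong sign.

Each of the $rq^2gn$ entries in the cells is honest in one horizontal and one vertical explanation. Its two true signs differ with probability 1/2, and then the estimate is wrong for one of them. The average of $\mathbb E\xi$ over the 2q explanations is therefore at least 1/4.

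Fix an explanation and a value of its matrix $L^*$ for which the conditional mean of ξ is at least 1/4. By (16), with probability at least 1/5,

$$mn\,\mathcal E(\hat L)\ge\frac{\delta^2rqgn}{16}=\frac{c_0rqn}{16\nu}\ge\frac{c_0\min(B,B^*)}{64\nu}. \tag{20}$$

The larger of the bounds (17) and (20) is at least $c\,mn\,U(B)$. ∎

### F. Proof of Proposition 1

The vectors $\big(\alpha\cos(\pi z(j-\tfrac12)/n)\big)_{j\in[n]}$, for $0\le z<2d$, are orthogonal and have squared norm at least $\alpha^2n/2$. Let M contain $g=\lfloor k/(2d)\rfloor\ge k/(4d)$ copies of each as rows, with all other rows zero. Generate all symbols from M by (2).

Choose r of the 2d groups uniformly at random. Declare these groups and the zero rows honest. Let $L^*$ equal M on the honest rows and zero elsewhere, so that $M-L^*$ is the additive error. The law of the data does not depend on this choice.

The matrix M has 2d squared singular values of size at least $g\alpha^2n/2$. Every $\hat L$ of rank at most d thus satisfies $\|\hat L-M\|_F^2\ge dg\alpha^2n/2$. Each row is honest with probability at least $r/(2d)$. The average of $mn\,\mathcal E(\hat L)$ is therefore at least $rg\alpha^2n/4\ge\alpha^2rkn/(16d)$. ∎

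### G. Proof of Theorem 3

For $i\in H$, let $Z_{ij}=F_{ij}'(L^*_{ij})$.

**Lemma 6.** *If $C_3$ is large enough, then with probability at least $1-e^{-n}$, we have $\|Z_T\|_2^2\le\tau(|T|)$ for every nonempty $T\subseteq H$.*

*Proof:* The variables $\varphi'_{Y^w_{ij}}(L^*_{ij})$ are independent, centered and bounded. For unit vectors a and b, Hoeffding's inequality gives $\mathbb P(a^TZ_Tb>x)\le e^{-cWx^2}$. Taking 1/4-nets of the two unit spheres gives

$$\mathbb P(\|Z_T\|_2>2x)\le9^{|T|+n}e^{-cWx^2}.$$

Set $4x^2=\tau(|T|)$, and sum over t and the at most $(em/t)^t$ sets of size t. ∎

**Lemma 7.** *Prox(S, λ) stops within $1+Cmn/\lambda^2$ iterations. Let its output be $X^+=Q\Sigma V^T$, of rank d. For $T=S\cap H$ and $\Delta=X^+_T-L^*_T$,*

$$\|\Delta\|_F^2\le A_1\big(r\lambda^2+(d+r)\|Z_T\|_2^2\big), \tag{21}$$

$$\|Q_T\|_F^2\le r+\|\Delta\|_F^2/\lambda^2. \tag{22}$$

*Proof:* The matrix $\mathcal H_\lambda(M)$ minimizes $\|X-M\|_F^2+\lambda^2\operatorname{rank}(X)$. Since $\nabla F_S$ is β-Lipschitz, each step (5) decreases $F_S+\beta\lambda^2\operatorname{rank}$ by at least $\beta\|X^+-X\|_F^2/2$. The total possible decrease from X = 0 is at most Cmn. This bounds the number of iterations.

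At the last step, put $R=X-\nabla F_S(X)/(2\beta)-X^+$. Then $\|R\|_2\le\lambda$ and RV = 0. The stopping rule gives

$$\nabla F_S(X^+)=-2\beta R+\Xi,\qquad\|\Xi\|_F\le3\beta\lambda.$$

The matrix $\Delta(I-VV^T)=-L_T^*(I-VV^T)$ has rank at most r. Hence

$$|\langle R_T,\Delta\rangle|=|\langle R_T,\Delta(I-VV^T)\rangle|\le\lambda\sqrt r\,\|\Delta\|_F.$$

The rank of Δ is at most d + r. Strong convexity on the rows T now yields

$$\gamma\|\Delta\|_F^2\le\langle\nabla F_S(X^+)_T-Z_T,\Delta\rangle\le\big(5\beta\lambda\sqrt r+\sqrt{d+r}\,\|Z_T\|_2\big)\|\Delta\|_F.$$

This proves (21).

Finally, $Q_T=L_T^*V\Sigma^{-1}+\Delta V\Sigma^{-1}$ is within Frobenius distance $\|\Delta\|_F/\lambda$ of a matrix of rank at most r. Its first r singular values are at most one. This proves (22). ∎

*Proof of Theorem 3:* Each level calls Prox at most m + 1 times. Since $\lambda_\ell^2\ge cn/W$ and $J=O(\log(em))$, the operation count follows.

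Assume the event of Lemma 6. We show by induction that $|S_\ell\cap H|\le h_\ell$. This is clear for ℓ = 0. Whenever step 4 runs at level ℓ, we have $d>d_\ell\ge r$. Equations (6), (21) and (22) then give

$$\frac{\|Q_T\|_F^2}{\|Q\|_F^2}\le\frac{(A_1+1)r}d+\frac{2A_1\tau(h_\ell)}{\lambda_\ell^2}\le2^{-\ell-2}.$$

The score added to honest rows is therefore at most $2^{-\ell-1}$ times the score added to compromised rows. The latter totals at most k during the level, because no score exceeds 1. At most $k2^{-\ell-1}=h_{\ell+1}$ honest rows are deleted, which completes the induction.

By (21), the honest rows finalized at level ℓ have total squared error at most $Cr2^\ell\tau(h_\ell)$. Level 0 contributes at most Crm/W. For $1\le\ell<J$ we have $2^\ell<\sqrt{k/r}$, so these levels contribute at most

$$\frac CW\sum_{\ell=1}^{J-1}\big(rn2^\ell+rk\log(em)\big)\le\frac{C'}W\big(n\sqrt{rk}+rk\log^2(em)\big).$$

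At most $h_J\le\sqrt{rk}$ honest rows reach step 6. There, strong convexity gives $|\hat L_{ij}-L^*_{ij}|\le|Z_{ij}|/\gamma$. Since $\sqrt{rk}\log(em)\le Crm$, these rows contribute at most

$$\sqrt{rk}\,\tau(1)/\gamma^2\le C(n\sqrt{rk}+rm)/W.$$

Adding the contributions and dividing by mn gives (7). ∎

### H. Proof of Theorem 4

Put $B=un\bar\nu$.

*Lower bound.* Use the construction of Appendix E with this value of B. The signs that the attacker needs can be sampled from the symbols of the honest cells alone. These cells contain $rqg\le Bg/(2n)\le u$ sensors. Tapping them implements the attack, so the same lower bound holds.

*Upper bound.* If $B\ge B^*$, use Theorem 1 with unlimited eavesdropping. If U(B) = 1, use the zero matrix. Otherwise apply Lemma 4 with t = m and y = 2rm. The symbols of the untapped honest sensors are independent of all other symbols. Their total squared error is therefore at most $2Arm/\nu$, except with probability $e^{-n}$.

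If ν ≤ 1, the tapped rows add at most $4\alpha^2un=4\alpha^2B/\nu$.

If ν > 1, project each row i of the estimate onto the Euclidean ball of squared radius ρ(1) centered at $\tilde L^{\{i\}}$, as defined in Appendix D. Under (14), this ball contains $L_i^*$ for every $i\in H$. The projection then increases no honest row's error and leaves each with squared error at most 4ρ(1). Since $B<B^*$, we have $u<\sqrt{rk}\le m$. The tapped rows thus add at most

$$4u\rho(1)\le\frac{4Au\,(n+r+\log(em))}\nu\le\frac{C(B+rm)}\nu.$$

The total failure probability is at most $2e^{-n}$. ∎

## References

[1] A. Agarwal, S. Negahban, and M. J. Wainwright, "Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions," *Annals of Statistics*, vol. 40, no. 2, 2012.

[2] S. A. Bhaskar, "Probabilistic low-rank matrix completion from quantized measurements," *Journal of Machine Learning Research*, vol. 17, no. 60, 2016.

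[3] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[4] C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan, "The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination," in *Proc. FOCS*, 2023.

[5] Y. Chen, H. Xu, C. Caramanis, and S. Sanghavi, "Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, 2016.

[6] P. Christiano, "Collaborative prediction with expert advice," arXiv:1603.06265, 2016.

[7] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," *Information and Inference*, vol. 3, no. 3, 2014.

[8] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," in *Proc. FOCS*, 2016.

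[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Generalization in adaptive data analysis and holdout reuse," in *Advances in Neural Information Processing Systems*, 2015.

[10] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth, "Using and combining predictors that specialize," in *Proc. STOC*, 1997.

[11] P. Gao, R. Wang, M. Wang, and J. H. Chow, "Low-rank matrix recovery from noisy, quantized, and erroneous measurements," *IEEE Trans. Signal Process.*, vol. 66, no. 11, 2018.

[12] O. Klopp, K. Lounici, and A. B. Tsybakov, "Robust matrix completion," *Probability Theory and Related Fields*, vol. 169, 2017.

[13] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Annals of Statistics*, vol. 1, no. 1, 1973.

[14] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, no. 1, 1958.

[15] J. Steinhardt, "Does robustness imply tractability? A lower bound for planted clique in the semi-random model," arXiv:1704.05120, 2017.

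[16] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," in *Proc. ITCS*, 2018.

[17] H. Xu, C. Caramanis, and S. Sanghavi, "Robust PCA via outlier pursuit," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, 2012.
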